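Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# A Sharp Threshold for Bootstrap Confidence Sets for Spectral Projectors of Gaussian Covariance Matrices

**Abstract**—A sample of $n$ independent centered Gaussian vectors in $\mathbb R^p$ with covariance matrix $\Sigma$ is considered. Naumov, Spokoiny, and Ulyanov constructed confidence sets for the $r$th spectral projector of $\Sigma$ by a bootstrap with $\mathcal N(1,1)$ weights. We find how far down the spectrum this procedure works. If the eigenvalues are $\exp(-j^\beta)$ with $1/2<\beta\le1$, $p\ge2n$, and $r=o(n)$, then the set of nominal level $1-\alpha$ has coverage $\min\{1,(1-\alpha)\exp(n\Phi(1-n/r))\}+o(1)$, where $\Phi$ is the standard normal distribution function. The critical index is therefore $n/\sqrt{2\ln n}$. Beyond it, extreme weights change the numbering of the bootstrap eigenvectors. A similar formula is proved for general spectra, with $r$ replaced by a signed spectral sum $s$. It requires a fixed multiplicity, the bound $|s|\le\kappa n/\sqrt{\ln n}$ with $\kappa<1$, and a smallness condition weaker than that of the original theorem. Under the first and last of these assumptions, bounded weights give asymptotically exact coverage.

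Let $X_1,\dots,X_n$ be independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^p$, with $\Sigma$ nonsingular. Let $w_1,\dots,w_n$ be i.i.d. weights, independent of the sample, with $\mathbb Ew_1=\operatorname{Var}w_1=1$. The sample covariance matrix and its bootstrap version are

$$\hat\Sigma\overset{\rm def}=\frac1n\sum_{i=1}^nX_iX_i^\top,\qquad \Sigma^\circ\overset{\rm def}=\frac1n\sum_{i=1}^nw_iX_iX_i^\top .$$

Eigenvalues are always numbered in nonincreasing order. Those of $\Sigma$ are $\sigma_1,\dots,\sigma_p$, and their distinct values are $\mu_1>\mu_2>\dots$. Write $\Delta_r=\{j:\sigma_j=\mu_r\}=\{k+1,\dots,k+m\}$, where $m<p$. Denote by $P_r$, $\hat P_r$, and $P_r^\circ$ the projectors onto the eigenvectors of $\Sigma$, $\hat\Sigma$, and $\Sigma^\circ$ with numbers in $\Delta_r$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_2$, and $\mathbb P^\circ$ is the conditional probability given the sample.

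Koltchinskii and Lounici [3] obtained a normal approximation for $\|\hat P_r-P_r\|_2^2$. To avoid estimating its moments, Naumov, Spokoiny, and Ulyanov [1, 2] introduced the confidence set

$$\mathcal E(\alpha)\overset{\rm def}=\{P:n\|P-\hat P_r\|_2^2\le\gamma_\alpha^\circ\},\qquad 
\gamma^\circ_\alpha\overset{\rm def}=\inf\{\gamma>0:\mathbb P^\circ(n\|P_r^\circ-\hat P_r\|_2^2>\gamma)\le\alpha\}.$$

Let $\Gamma_r$ be the diagonal matrix with entries $2\sigma_j\mu_r/(\sigma_j-\mu_r)^2$, $j\notin\Delta_r$, each repeated $m$ times. Let $\bar g_r$ be the distance from $\mu_r$ to the rest of the spectrum. For $w_i\sim\mathcal N(1,1)$, the coverage error is bounded in [1] by a sum $\diamond$ that includes the term

$$\frac{m\operatorname{Tr}^3\Sigma}{\bar g_r^3\sqrt{\lambda_1(\Gamma_r)\lambda_2(\Gamma_r)}}\sqrt{\frac{\ln^3n}{n}}.\tag{1}$$

For $\sigma_j=e^{-j}$, this bound is informative only when $r\le\frac16\ln n$.

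Jirak and Wahl [4] obtained bootstrap approximations, also for non-Gaussian data, in terms of the relative rank, which is essentially $\sum_{j\notin\Delta_r}\sigma_j/|\sigma_j-\mu_r|$. For $\sigma_j=e^{-j}$, their bound on the linearization remainder is $r^{3/2}/\sqrt n$ up to logarithms, which requires $r=o(n^{1/3})$. For the sample projector alone, Wahl [5] reached $r\le cn$ in this example. For $\sigma_j=\exp(-j^\beta)$, his condition becomes $r^{2-\beta}\le cn$.

In the negative direction, El Karoui and Purdom [6] showed that the bootstrap can fail for leading eigenvalues when $p\asymp n$. In that regime, the largest of unbounded nonnegative weights determine the leading bootstrap eigenvalues [7, 8]. These results do not locate the point at which $\mathcal E(\alpha)$ ceases to be valid.

In this paper, we

(i) linearize the sample and bootstrap projectors beyond the range of relative perturbation bounds;

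(ii) find the limiting coverage of $\mathcal E(\alpha)$ below, at, and above the threshold for Gaussian weights; and

(iii) show that this threshold is absent for bounded weights.

The relevant quantity is a signed version of the relative rank. Define

$$a_j\overset{\rm def}=\frac{\sigma_j}{\sigma_j-\mu_r},\qquad s\overset{\rm def}=\sum_{j\notin\Delta_r}a_j,\qquad 
\delta\overset{\rm def}=\sqrt{\frac{1+\operatorname{Tr}\Gamma_r+|s|}{n}} .$$

The same sum describes the bias of spiked sample eigenvalues [9]. Since $a_j^2-a_j=\sigma_j\mu_r/(\sigma_j-\mu_r)^2$, we have

$$\sum_{j\notin\Delta_r}a_j^2=s+\frac{\operatorname{Tr}\Gamma_r}{2m}\le n\delta^2.\tag{2}$$

All limits are taken as $n\to\infty$. The multiplicity $m$, the level $\alpha\in(0,1)$, and the law of the weights are fixed, while $p$, $\Sigma$, and $r$ may depend on $n$. We use one of the following assumptions.

**(B)** The weights are bounded. In this case, put $\theta=0$.

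**(G)** The weights are $\mathcal N(1,1)$, and $|s|\le\kappa n/\sqrt{\ln n}$ for a fixed $\kappa\in(0,1)$. In this case, put

$$\theta\overset{\rm def}=n\,\Phi\big(-|n/s-1|\big),\qquad\text{with }\theta=0\text{ if }s=0.$$

Let $L_r(E)=C_rEP_r+P_rEC_r$, where $C_r=\sum_{l\ne r}P_l/(\mu_r-\mu_l)$. The symbols $O_{\mathbb P}$ and $o_{\mathbb P}$ refer to the joint law of the sample and the weights. For matrices, they refer to the Frobenius norm.

**Theorem 1.** *If $\delta\to0$, then*

$$\hat P_r-P_r=L_r(\hat\Sigma-\Sigma)+O_{\mathbb P}\big(\delta\sqrt{\operatorname{Tr}\Gamma_r/n}\big).$$

*Assume in addition (B) or (G). Then there is a binomial random variable $N$, depending only on the weights, with $n$ trials and mean $(1+o(1))\theta$, that has the following property. The spectral projector $\tilde P$ of $\Sigma^\circ$ for the numbers $\Delta_r-N\operatorname{sign}s$ is well defined with probability tending to one, and*

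$$\tilde P-\hat P_r=L_r(\Sigma^\circ-\hat\Sigma)+O_{\mathbb P}\big(\delta\sqrt{\operatorname{Tr}\Gamma_r/n}\big).$$

*Moreover,*

$$\|P_r^\circ-\hat P_r\|_2^2=2\min(N,m)+o_{\mathbb P}(1).\tag{3}$$

Thus $\Sigma^\circ$ has an eigenspace with the correct fluctuations, but the procedure selects it only when $N=0$. This leads to the main result.

**Theorem 2.** *Assume (B) or (G), and let*

$$\delta\,\frac{\operatorname{Tr}\Gamma_r}{\|\Gamma_r\|_2}\to0.\tag{4}$$

*Then*

$$\mathbb P(P_r\in\mathcal E(\alpha))=\min\{1,(1-\alpha)e^{\theta}\}+o(1).\tag{5}$$

*In particular, the coverage tends to $1-\alpha$ if and only if $\theta\to0$. If $\theta\to\infty$, then $\gamma_\alpha^\circ/n\to2m$ in probability, although $\|\hat P_r-P_r\|_2\to0$ in probability.*

The squared distance between two projectors of rank $m$ never exceeds $2m$, so in the last case the radius is asymptotically maximal. Under (G), for any fixed $\epsilon>0$,

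$$\theta\to0\ \text{ if }\ |s|\le\frac{(1-\epsilon)n}{\sqrt{2\ln n}},\qquad\qquad\theta\to\infty\ \text{ if }\ |s|\ge\frac{(1+\epsilon)n}{\sqrt{2\ln n}}.$$

For fixed $m$, Theorem 2 includes every case in which $\diamond\to0$. Indeed, with $\varrho=\operatorname{Tr}\Sigma/\bar g_r\ge1$, we have $|s|\le\varrho$ and $\operatorname{Tr}\Gamma_r\lesssim\varrho^2$. Hence both $|s|/\sqrt n$ and the left-hand side of (4) are at most a constant times (1).

For rapidly decaying spectra, the restriction on $s$ in (G) can be relaxed to $s=o(n)$.

**Theorem 3.** *Let $\sigma_j=\exp(-j^\beta)$ with a fixed $\beta\in(1/2,1]$, let $p\ge2n$, and let $r=o(n)$. For bounded weights, the coverage tends to $1-\alpha$. For $\mathcal N(1,1)$ weights,*

$$\mathbb P(P_r\in\mathcal E(\alpha))=\min\big\{1,(1-\alpha)\exp\big(n\Phi(1-n/r)\big)\big\}+o(1),$$

*and $\gamma^\circ_\alpha/n\to2$ in probability whenever $n\Phi(1-n/r)\to\infty$.*

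For $\sigma_j=e^{-j}$, the range $r\lesssim\ln n$ of [1] therefore extends to $(1-\epsilon)n/\sqrt{2\ln n}$, and it does not extend to $(1+\epsilon)n/\sqrt{2\ln n}$.

The signs in $s$ matter. Let $q\sim0.4\,n/\sqrt{\ln n}$, and let $\Sigma$ have the simple eigenvalues $\mu_r=1$ and $1+q^{-1/2}$, a block of $q$ eigenvalues equal to $2$, and a block of $2q$ eigenvalues equal to $1/2$. Then $\operatorname{Tr}\Gamma_r\asymp\|\Gamma_r\|_2\asymp q$ and $s=\sqrt q+1$, so Gaussian weights give asymptotically exact coverage. If either block is deleted, (4) and (G) still hold, but $|s|\sim2q$ and $\theta\to\infty$. Thus removing coordinates can make the procedure fail.

The proofs rest on three lemmas. The first replaces the perturbation series. Its proof adapts the method of random characteristics (see von Soosten and Warzel [10]) to a real spectral parameter and matrices of arbitrary signs. The inertia of a symmetric matrix means its numbers of positive, negative, and zero eigenvalues.

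**Lemma 1.** *Let $V$, $B$, and $\Omega$ be deterministic invertible real diagonal matrices depending on $n$. Their sizes are arbitrary, except that $B$ and $\Omega$ have the same size. Put*

$$t=\frac{\operatorname{Tr}V}n,\quad c=\frac{\operatorname{Tr}B}n,\quad v=\|V\|_2,\quad b=\|B\|_2,\quad\omega=\|B\Omega\|_2,\quad\varepsilon=\frac{vb}n .$$

*Let $Z$ have independent standard normal entries, and let*

$$H=\begin{pmatrix}cI-V^{-1}&Z/\sqrt n\\ Z^\top/\sqrt n&B^{-1}-tI\end{pmatrix}.$$

*If $\varepsilon\to0$, then, with probability tending to one, $H$ has the same inertia as $\operatorname{diag}(-V,B)$. The blocks of $H^{-1}=\begin{pmatrix}-Q&F\\F^\top&R\end{pmatrix}$ satisfy*

$$\|Q-V\|_2+|\operatorname{Tr}(Q-V)|=O_{\mathbb P}(\varepsilon v),\qquad \Omega(R-B)\Omega=O_{\mathbb P}(v\omega^2/n),$$

$$\big(F-VZB/\sqrt n\big)\Omega=O_{\mathbb P}\big(\varepsilon v\omega/\sqrt n\big).$$

**Proof.** Let $Z_u$, $0\le u\le1$, be a matrix of independent standard Brownian motions with $Z_1=Z$. Define $H_u$ by replacing $c,t,Z$ in $H$ with $uc,ut,Z_u$. Then $H_0^{-1}=\operatorname{diag}(-V,B)$.

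As long as $G=H_u^{-1}$ exists, denote its blocks as in the statement, and put

$$x=\operatorname{Tr}(R-B)/n,\qquad y=\operatorname{Tr}(Q-V)/n.$$

We apply Itô's formula $dG=-G\,dH\,G+G\,dH\,G\,dH\,G$ with the rules

$$dZ\,R\,dZ^\top=(\operatorname{Tr}R)I\,du,\qquad dZ^\top Q\,dZ=(\operatorname{Tr}Q)I\,du,\qquad dZ\,F^\top dZ=F\,du.$$

This gives

$$\begin{aligned}
dQ&=-\frac{Q\,dZ\,F^\top+F\,dZ^\top Q}{\sqrt n}+\Big[-xQ^2+yFF^\top+\frac{QFF^\top+FF^\top Q}n\Big]du,\\
dR&=-\frac{R\,dZ^\top F+F^\top dZ\,R}{\sqrt n}+\Big[xF^\top F-yR^2+\frac{RF^\top F+F^\top FR}n\Big]du,\\
dF&=\frac{Q\,dZ\,R-F\,dZ^\top F}{\sqrt n}+\Big[-xQF-yFR+\frac{FF^\top F-QFR}n\Big]du.
\end{aligned}\tag{6}$$

Fix $\Lambda\ge1$, and take $n$ so large that $\Lambda^2\varepsilon$ is below a small absolute constant. The implied constants below do not depend on $\Lambda$. Let $\tau$ be the first time at which one of the inequalities

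$$\|Q\|_2\le2v,\quad\|R\|_2\le2b,\quad\|R\Omega\|_2\le2\omega,\quad\|F\|_2\le\frac{\Lambda vb}{\sqrt n},\quad\|F\Omega\|_2\le\frac{\Lambda v\omega}{\sqrt n}\tag{7}$$

becomes an equality, with $\tau=1$ if there is no such time. The inverse stays bounded up to $\tau$. Hence $H_u$ is invertible and has constant inertia on $[0,\tau]$.

For a matrix process $M$, write $[\![M]\!]=(\mathbb E\sup_{u\le\tau}\|M_u\|_2^2)^{1/2}$. The Itô isometry and Doob's inequality give

$$\Big[\!\!\Big[\int M\,dZ\,M'\Big]\!\!\Big]^2\le4\,\mathbb E\int_0^\tau\|M\|_2^2\|M'\|_2^2\,du.\tag{8}$$

The same bound holds with $dZ^\top$, and for the trace of the integral.

We first control the traces. Put $\bar x=n\sup_{u\le\tau}|x|/b$ and $\bar y=n\sup_{u\le\tau}|y|/v$. Taking traces in (6) and using (7), we obtain

$$\bar y\lesssim \mathcal M_1+\varepsilon\bar x+\Lambda^2\varepsilon^2(\bar y+1),\qquad \bar x\lesssim \mathcal M_2+\varepsilon\bar y+\Lambda^2\varepsilon^2(\bar x+1).$$

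Here $\mathcal M_1,\mathcal M_2$ are the suprema of the absolute values of the normalized martingale parts. By (8), their $L^2$ norms are $\lesssim\Lambda\varepsilon$. Adding the inequalities and absorbing the small terms yields

$$\big(\mathbb E(\bar x+\bar y)^2\big)^{1/2}\lesssim\Lambda\varepsilon.\tag{9}$$

By (6) and (7), the drifts of $Q$, $R\Omega$, $\Omega R\Omega$, and $F\Omega$ have Frobenius norms at most a constant times $1+\bar x+\bar y$ times

$$\varepsilon v,\qquad\varepsilon\omega,\qquad v\omega^2/n,\qquad\Lambda\varepsilon v\omega/\sqrt n,$$

respectively. Together with (8) and (9), this gives

$$[\![Q-V]\!]\lesssim\Lambda\varepsilon v,\qquad[\![(R-B)\Omega]\!]\lesssim\Lambda\varepsilon\omega,\qquad[\![\Omega(R-B)\Omega]\!]\lesssim\Lambda v\omega^2/n.\tag{10}$$

The martingale part of $F-VZ_uB/\sqrt n$ has differential

$$\big\{(Q-V)\,dZ\,R+V\,dZ\,(R-B)-F\,dZ^\top F\big\}/\sqrt n .$$

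Therefore, (7)–(10) imply

$$[\![(F-VZ_uB/\sqrt n)\Omega]\!]\lesssim\Lambda^2\varepsilon v\omega/\sqrt n,\qquad[\![F\Omega]\!]\lesssim v\omega/\sqrt n.\tag{11}$$

Bounds (10) and (11) also hold with $(\Omega,\omega)$ replaced by $(I,b)$. Chebyshev's inequality, applied to each condition in (7), now gives $\mathbb P(\tau<1)\lesssim\Lambda^2\varepsilon^2+\Lambda^{-2}$. Since $\Lambda$ is arbitrary, the lemma follows from (9)–(11). ∎

For $W=\operatorname{diag}(w_1,\dots,w_n)$, write $\Sigma_W=n^{-1}\sum_iw_iX_iX_i^\top$. Call a real number $c$ *admissible* for $W$ if $I+cW$ is invertible and

$$V=W(I+cW)^{-1},\quad t=\frac{\operatorname{Tr}V}n\qquad\text{satisfy}\qquad ct=\frac sn,\quad\frac12\le t\le2,\quad\|V\|_2^2\le3n.$$

The equation $ct=s/n$ is a form of the self-consistent equation for separable covariance matrices [11]. For $W=I$, the eigenvalue count in the next lemma is an analogue of the exact separation theorem of Bai and Silverstein [12].

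**Lemma 2.** *Let $\delta\to0$, let $W$ be deterministic, and let $c$ be admissible for $W$. Put $N=\#\{i:1+cw_i<0\}$. With probability tending to one, the eigenvalues of $\Sigma_W$ with numbers $\Delta_r-N\operatorname{sign}s$ exist and are separated from the others. Their spectral projector is*

$$P_r+L_r(\Sigma_{V/t})+O_{\mathbb P}\big(\delta\sqrt{\operatorname{Tr}\Gamma_r/n}\big).$$

*Both assertions are uniform in $(W,c)$.*

**Proof.** Uniformity follows once the result is proved for an arbitrary sequence of pairs $(W,c)$. Delete the observations with zero weights, keeping the factor $1/n$. Rescale so that $\mu_r=1$, and use an eigenbasis of $\Sigma$ in which $\Delta_r$ comes first.

The matrix with rows $X_i^\top$ is then $(Y,\ Z\Omega^{-1})$. Here $Y$ and $Z$ are independent standard Gaussian matrices, $Y$ has $m$ columns, and $\Omega=\operatorname{diag}(\sigma_j^{-1/2})_{j\notin\Delta_r}$. Put $A=\operatorname{diag}(a_j)$. For any deterministic diagonal matrix $D$,

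$$L_r(\Sigma_D)=\begin{pmatrix}0&K_D^\top\\K_D&0\end{pmatrix},\qquad K_D=-\frac{\Omega AZ^\top DY}n,\qquad\mathbb E\|L_r(\Sigma_D)\|_2^2=\frac{\|D\|_2^2\operatorname{Tr}\Gamma_r}{n^2}.\tag{12}$$

Apply Lemma 1 with $B=A/t$. Admissibility gives $\operatorname{Tr}B/n=c$, and the diagonal blocks of $H$ are $-W^{-1}$ and $-t\Omega^2$. By (2), $\varepsilon\lesssim\delta$. Also, $\omega^2\asymp\operatorname{Tr}\Gamma_r$.

Let $S=\Omega^{-1}Z^\top WZ\Omega^{-1}/n$ be the lower right block of $\Sigma_W$. Block inversion gives

$$(S-tI)^{-1}=\Omega R\Omega,\qquad F=WZR/\sqrt n,\qquad Q=W-WZRZ^\top W/n.$$

Let $k'$ be the number of eigenvalues of $S$ above $t$. Count the positive eigenvalues of $H$ first by its Schur complement and then by Lemma 1. Since $B$ has $k$ positive entries,

$$\#\{i:w_i<0\}+k'=\#\{i:V_{ii}<0\}+k.\tag{13}$$

The signs of $w_i$ and $V_{ii}$ differ exactly when $1+cw_i<0$. In that case, $w_i$ has the sign opposite to that of $c$, and hence of $s$. Thus $k'=k-N\operatorname{sign}s$.

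Let $\rho$ be the distance from $t$ to the spectrum of $S$. Since $\Omega B\Omega=(A-I)/t$, Lemma 1 and (2) give

$$\rho^{-1}=\|\Omega R\Omega\|\le2\|A-I\|+O_{\mathbb P}(\operatorname{Tr}\Gamma_r/\sqrt n)=O_{\mathbb P}(\delta\sqrt n).$$

Define $K=-\Omega F^\top Y/\sqrt n$ and $J=Y^\top QY/n-tI$. Direct multiplication shows that

$$(\Sigma_W-tI)\begin{pmatrix}I\\K\end{pmatrix}=\begin{pmatrix}J\\0\end{pmatrix}.\tag{14}$$

Put $e=\sqrt{\operatorname{Tr}\Gamma_r/n}\le\delta$. As $Y$ is independent of $(Q,F)$, Lemma 1 and conditional second moments yield

$$J=O_{\mathbb P}(n^{-1/2}),\qquad K=K_{V/t}+O_{\mathbb P}(\delta e),\qquad K=O_{\mathbb P}(e).$$

In particular, $\|J\|/\rho=O_{\mathbb P}(\delta)$.

By (14) and the minimax principle for $(\Sigma_W-tI)^2$, at least $m$ eigenvalues of $\Sigma_W$ lie within $\|J\|$ of $t$. By Cauchy interlacing, the first $k'$ eigenvalues are at least $t+\rho$, and those with numbers above $k'+m$ are at most $t-\rho$. On the event $\|J\|<\rho/2$, the eigenvalues near $t$ therefore have exactly the numbers $k'+1,\dots,k'+m$.

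If $(z_1,z_2)$ is an eigenvector with eigenvalue $t+\zeta$, $|\zeta|\le\|J\|$, then

$$z_2=\big(I-\zeta(S-tI)^{-1}\big)^{-1}Kz_1.$$

Collect $m$ such orthonormal eigenvectors in a matrix with upper block $E_1$ and lower block $E_2$. Then $E_2=KE_1+O_{\mathbb P}(\delta e)$. Since $E_1$ is square and $E_1^\top E_1+E_2^\top E_2=I$, it follows that

$$E_1E_1^\top=I+O_{\mathbb P}(e^2),\qquad E_2E_2^\top=O_{\mathbb P}(e^2),\qquad E_2E_1^\top=K_{V/t}+O_{\mathbb P}(\delta e).$$

These are the blocks of the required projector. ∎

**Lemma 3.** *Let $s=o(n)$ be any real sequence, and assume (B) or (G). With probability tending to one, there is an admissible $c$, depending only on the weights, such that $\|V-W\|_2=O_{\mathbb P}(|s|/\sqrt n)$ and $\#\{i:1+cw_i<0\}=N$. Here $N$ is a function of the weights and is binomial with $n$ trials and mean $(1+o(1))\theta$.*

**Proof.** Put $y=s/n$, $v_i(c)=w_i/(1+cw_i)$, and $\psi(c)=n^{-1}\sum_icv_i(c)$. We have to solve $\psi(c)=y$. The other admissibility conditions follow from the bound on $V-W$, because $\operatorname{Tr}W/n\to1$ and $\|W\|_2^2/n\to2$ in probability. If $y=0$, take $c=0$.

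Under (B), $\psi(c)=c\operatorname{Tr}W/n+O(c^2)$ near zero. With probability tending to one, there is a root between $y/2$ and $2y$. At this root, all $1+cw_i$ are positive and $|v_i(c)-w_i|\lesssim|y|$, so we can take $N=0$.

Assume (G). Fix $h\in(0,1-\kappa)$ and $\nu\in(0,1/2)$ with $1/2+2\nu<(1-h)^2/(2\kappa^2)$. Let $\mathcal I=\{w:|w|\le(1-h)/|y|\}$. For large $n$, both $\mathbb P(w_1\notin\mathcal I)$ and the density of $w_1$ outside $\mathcal I$ are at most

$$\exp\Big\{-\frac12\Big(\frac{1-h}{|y|}-1\Big)^2\Big\}\le\varphi_*\overset{\rm def}=y^6n^{-1/2-2\nu}.$$

Indeed, the left-hand side divided by $y^6$ increases in $|y|$ near zero, so it suffices to check $|y|=\kappa/\sqrt{\ln n}$.

For $|c/y-1|\le h/2$, we have $1+cw\ge h/2$ on $\mathcal I$. The first three moments of $w_1$ are $1,2,4$, and hence

$$\mathbb E\,[cv_1(c);\,w_1\in\mathcal I]=c-2c^2+4c^3+O(y^4).$$

By continuity, this expectation equals $y$ at a deterministic point $c_0$ of that interval. Inverting the expansion gives

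$$1/c_0=1/y-2+O(y^2).\tag{15}$$

Put $\eta=n^{-1/2+\nu}$, and let $\mathcal A$ be the event that $|1+c_0w_i|\ge\eta$ for all $i$. Its complement has probability $\lesssim n\varphi_*\eta/|y|\to0$.

Let $\mathcal B=\{w_1\notin\mathcal I,\ |1+c_0w_1|\ge\eta\}$. Integrate the bound $|v_1(c_0)|\le|c_0|^{-1}(1+|1+c_0w_1|^{-1})$ separately over $|1+c_0w_1|\le1$ and its complement. This yields

$$\mathbb E\,[|v_1(c_0)|;\mathcal B]\lesssim\frac{\varphi_*\ln n}{y^2}=o(n^{-1/2}),\qquad\mathbb E\,[v_1(c_0)^2;\mathcal B]\lesssim\frac{\varphi_*}{\eta|y|^3}=o(y^2).$$

On $\mathcal I$, we have $|v_1(c_0)-w_1|\lesssim|y|w_1^2$. Also, $\mathbb E\,[w_1^2;w_1\notin\mathcal I]\lesssim y^2$. The Markov and Chebyshev inequalities now give

$$\psi(c_0)=y+O_{\mathbb P}(|y|n^{-1/2}),\qquad\sum_i(v_i(c_0)-w_i)^2=O_{\mathbb P}(ny^2).\tag{16}$$

Consider the interval $|c-c_0|\le|c_0|\eta/4$. On $\mathcal A$,

$$|(c-c_0)w_i|\le\frac\eta4\big(1+|1+c_0w_i|\big)\le\frac12|1+c_0w_i|.$$

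Thus no $1+cw_i$ changes sign on this interval, and $|v_i(c)-w_i|\le3|v_i(c_0)-w_i|$. Consequently, uniformly on the interval,

$$\psi'(c)=\frac1n\sum_i\big(v_i(c)-cv_i(c)^2\big)=1+o_{\mathbb P}(1).$$

Since $\eta\sqrt n\to\infty$, (16) shows that, with probability tending to one, the interval contains a unique root of $\psi(c)=y$. The bound on $V-W$ holds at this root.

Take $N=\#\{i:1+c_0w_i<0\}$. By (15), its mean is

$$n\Phi(-|1/c_0+1|)=n\Phi\big(-|1/y-1|+O(y^2)\big)=(1+O(|y|))\,\theta.\qquad∎$$

**Proof of Theorem 1.** For $W=I$, the number $c=s/(n-s)$ is admissible for large $n$, with $V/t=I$ and $N=0$. As $L_r(\Sigma)=0$, Lemma 2 gives the first expansion.

For random weights, take $c$ from Lemma 3 and apply Lemma 2 conditionally on $W$. Since $|t-\operatorname{Tr}W/n|\le\|V-W\|_2/\sqrt n$, we have $t=1+O_{\mathbb P}(\delta)$ and $\|V/t-W\|_2=O_{\mathbb P}(\delta\sqrt n)$. By (12), $L_r(\Sigma_{V/t})$ can be replaced by $L_r(\Sigma^\circ)$ within the stated error. Subtracting the first expansion gives the second.

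Finally, $\|\tilde P-\hat P_r\|_2=o_{\mathbb P}(1)$. The projectors $\tilde P$ and $P^\circ_r$ correspond to blocks of $m$ consecutive orthonormal eigenvectors shifted by $N$. Hence $\|\tilde P-P_r^\circ\|_2^2=2\min(N,m)$, which proves (3). ∎

**Proof of Theorem 2.** Condition (4) implies $\delta\to0$. By passing to subsequences, we may assume that $\theta\to\theta_0\in[0,\infty]$. Then $\mathbb P(N=0)\to e^{-\theta_0}$.

We use Hoeffding's device of two independent resamples [13]. Let $W'$ be an independent copy of $W$, with corresponding $N'$ and $\tilde P'$. In the notation of (12), with all $n$ rows retained, put

$$\Theta=n^{-1/2}\big(Y,\ (W-I)Y,\ (W'-I)Y\big).$$

Then $\Theta^\top\Theta=I_{3m}+O_{\mathbb P}(n^{-1/2})$. Write $\Theta=U(\Theta^\top\Theta)^{1/2}$, where $U$ is a function of $\Theta$ with orthonormal columns. The matrix $Z^\top U=(\Xi_0,\Xi_1,\Xi_2)$ is standard Gaussian and independent of $(Y,W,W')$.

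The variables $\eta_l=2\|\Omega A\Xi_l\|_2^2$, $l=0,1,2$, are therefore independent of each other and of $(N,N')$. Each has the law of $\|\xi\|^2$, where $\xi\sim\mathcal N(0,\Gamma_r)$. By Theorem 1 and (12),

$$n\big(\|\hat P_r-P_r\|_2^2,\ \|\tilde P-\hat P_r\|_2^2,\ \|\tilde P'-\hat P_r\|_2^2\big)=(\eta_0,\eta_1,\eta_2)+O_{\mathbb P}(\delta\operatorname{Tr}\Gamma_r).\tag{17}$$

By (4), the error is $o_{\mathbb P}(\|\Gamma_r\|_2)$.

The Carbery–Wright inequality [14] states that $\mathbb P(|f|\le z(\mathbb Ef^2)^{1/2})\lesssim\sqrt z$ for every $z>0$ and every nonzero quadratic polynomial $f$ in independent standard normal variables. Since $\operatorname{Var}\eta_l=2\|\Gamma_r\|_2^2$, it gives

$$\sup_x\mathbb P\big(|\eta_l-x|\le z\|\Gamma_r\|_2\big)\lesssim\sqrt z.\tag{18}$$

Fix $u\in(0,1)$, and let $x_u$ be the $u$-quantile of $\eta_0$. Then $x_u\le\operatorname{Tr}\Gamma_r/(1-u)=o(n)$. By (17) and (18),

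$$\mathbb P(n\|\hat P_r-P_r\|_2^2\le x_u)\to u.$$

By (3), (17), and (18), the event $\{n\|P_r^\circ-\hat P_r\|_2^2\le x_u\}$ differs from $\{N=0,\ \eta_1\le x_u\}$ by a set of probability $o(1)$. The same holds for the second resample, with $(N',\eta_2)$. Hence the conditional probability of this event has first moment tending to $ue^{-\theta_0}$ and second moment tending to $(ue^{-\theta_0})^2$. Thus

$$\mathbb P^\circ(n\|P_r^\circ-\hat P_r\|_2^2\le x_u)\to ue^{-\theta_0}\quad\text{in probability}.$$

If $ue^{-\theta_0}<1-\alpha$, then $\gamma_\alpha^\circ\ge x_u$ with probability tending to one, so the lower limit of the coverage is at least $u$. If $ue^{-\theta_0}>1-\alpha$, then $\gamma_\alpha^\circ\le x_u$ with probability tending to one, so the upper limit is at most $u$. This proves (5).

If $\theta\to\infty$, then $N\to\infty$ in probability, and (3) gives $\gamma_\alpha^\circ/n\to2m$. Consistency of $\hat P_r$ follows from (17). ∎

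**Proof of Theorem 3.** Put $d_j=|j^\beta-r^\beta|$. Then $d_j\asymp|j-r|r^{\beta-1}$ for $j\le2r$, and $d_j\asymp j^\beta$ for $j>2r$. We have $|a_j-\mathbf 1\{j<r\}|=(e^{d_j}-1)^{-1}$, and the entries of $\Gamma_r$ are $(2\sinh^2(d_j/2))^{-1}$. Consequently,

$$s=r+O\big(r^{1-\beta}\ln(2r)\big),\qquad\operatorname{Tr}\Gamma_r\asymp\|\Gamma_r\|_2\asymp r^{2-2\beta}.$$

Thus (4) holds for $r=o(n)$, which settles the case of bounded weights.

For Gaussian weights, fix $\kappa\in(0,1)$ and $\chi$ such that

$$1-\beta<\chi<1-\frac1{2\kappa^2}.$$

This is possible because $\beta>1/2$. Put $r_0=\lfloor\kappa n/\sqrt{\ln n}\rfloor$.

If $r\le r_0$, Theorem 2 applies with a slightly larger $\kappa$. The quantities $\theta$ and $n\Phi(1-n/r)$ both tend to zero when $r\le n/\ln n$, and their ratio tends to one otherwise. This proves the theorem in that range.

Let $r>r_0$. Then $n\Phi(1-n/r)\to\infty$, and $\hat P_r$ is consistent by Theorem 1. It suffices to prove that $\|P_r^\circ-P_r\|_2^2\to2$ in probability. All assertions below hold with probability tending to one, and $C$ denotes a constant that may change from line to line.

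Put $\ell=r+\lfloor n^\chi\rfloor=o(n)$ and $D=\operatorname{diag}(\sigma_1,\dots,\sigma_\ell)$. In the eigenbasis of $\Sigma$, write the matrix with rows $X_i^\top$ as $(ZD^{1/2},\ T)$, where $Z$ is now an $n\times\ell$ standard Gaussian matrix. Let $M=Z^\top WZ/n$. Since $\sum_{j>\ell}\sigma_j\lesssim n\sigma_\ell$, Markov's inequality gives $\|T\|\le n^C\sqrt{\sigma_\ell}$ and $\|Z\|+\|W\|\le n^C$.

We first count the negative eigenvalues of $M$. Apply Lemma 3 with $s=r_0$. Then apply Lemma 1, conditionally on $W$, to the first $r_0$ columns of $Z$ with $B=I/t$. The lower right block of $H$ is zero, and the count (13) shows that the leading $r_0\times r_0$ block of $M$ has

$$N=n^{1-1/(2\kappa^2)+o(1)}>\ell-r$$

negative eigenvalues. By interlacing, $M$ has at most $r-1$ nonnegative eigenvalues.

Next, we bound $M^{-1}$. The mean weight $\bar w\sim\mathcal N(1,1/n)$ is independent of $W-\bar wI$. Given $Z$ and $W-\bar wI$, each eigenvalue of $(Z^\top Z)^{-1/2}Z^\top WZ(Z^\top Z)^{-1/2}$ equals $\bar w$ plus a constant. The probability that one of them lies in $[-n^{-2},n^{-2}]$ is $\lesssim\ell n^{-3/2}\to0$. Since $\|Z^\top Z/n-I\|\to0$ in probability, $\|M^{-1}\|\le2n^2$.

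Consider the subspace of vectors $z=(z_1,z_2)$ for which $D^{1/2}z_1$ lies in the negative spectral subspace of $M$. Its codimension is at most $r-1$. For its unit vectors,

$$z^\top\Sigma^\circ z\le-\frac{\|D^{1/2}z_1\|^2}{2n^2}+n^C\sqrt{\sigma_\ell}\,\|D^{1/2}z_1\|+n^C\sigma_\ell .$$

By the minimax principle, the $r$th eigenvalue $\sigma_r^\circ$ of $\Sigma^\circ$ is at most $n^C\sigma_\ell$. It is nonnegative, because $\operatorname{Rank}\Sigma^\circ\le n$ and $p-n\ge r$.

Now let $z$ be any unit eigenvector for $\sigma_r^\circ$. The first $\ell$ rows of the eigenvalue equation give

$$D^{1/2}z_1=M^{-1}\big(\sigma_r^\circ D^{-1/2}z_1-Z^\top WTz_2/n\big),$$

so $\|D^{1/2}z_1\|\le n^C\sqrt{\sigma_\ell}$. Therefore,

$$\|P_rz\|\le n^C\sqrt{\sigma_\ell/\sigma_r}\to0,$$

since $\ell^\beta-r^\beta\gtrsim n^{\chi+\beta-1}$ and $\chi+\beta>1$. Hence $\|P_r^\circ-P_r\|_2^2=2-2\|P_rz\|^2\to2$. ∎

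Theorem 1 also provides a remedy that keeps the Gaussian weights. In each resample, select the block of $m$ consecutive eigenvectors whose projector is closest to $\hat P_r$. Under (G) and (4), this projector is $\tilde P$ with probability tending to one. The proof of Theorem 2, with the event $\{N=0\}$ omitted, then gives coverage $1-\alpha+o(1)$ on both sides of the threshold.

Our coverage results are asymptotic and, unlike the bound in [1], come with no explicit rate. For Gaussian weights and general spectra, the range of $|s|$ beyond (G) remains open. There some weights come too close to the pole $-1/c$ for the proof of Lemma 3 to apply.
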